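\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assu}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bdx}{\boldsymbol{x}}
\newcommand{\bdS}{\boldsymbol{S}}
\newcommand{\bdbe}{\boldsymbol{\beta}}
\newcommand{\hbdbe}{\hat{\boldsymbol{\beta}}}
\newcommand{\tbdbe}{\tilde{\boldsymbol{\beta}}}
\newcommand{\dc}{d_{\mathcal A}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}

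\title{\bf Minimax Berry--Esseen Bounds and the Critical Dimension for Catoni-Type Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Catoni-type estimators concentrate like Gaussian averages under heavy tails. We determine up to which dimension they, or any other estimator, can also have the Gaussian distribution. Consider a linear model with $p$ coefficients and $n$ independent errors having $2+\delta$ moments, $0<\delta\le1$. On every design with balanced leverages, a suitably tuned Catoni-type estimator is asymptotically normal, uniformly over convex sets, when $p=o(n^{\delta/(1+\delta)})$. No estimator has this property in a larger range, and least squares already fails at $p=n^{\delta/(2+\delta)}\log n$. The minimax Berry--Esseen rate is $\sqrt p\,(p/n)^{\delta/2}$ (for $\delta=1$, once $p\ge\log^4n$). On incoherent designs the critical exponent $\delta/(1+\delta)$ persists up to $\delta=2$. The proofs rest on a smoothing inequality for convex sets and on a central limit theorem for weighted sums that holds beyond $p=\sqrt n$.
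\end{abstract}

\tableofcontents

\section{Introduction}
Averages are unreliable when the observations have few moments. \citet{Catoni2012} showed that the mean of such observations $X_1,\dots,X_n$ can nevertheless be estimated with sub-Gaussian deviations, by solving $\sum_i\varphi[\alpha(X_i-\theta)]=0$ for a non-decreasing function $\varphi$ with
\begin{align}\label{eq-catoni}
-\log(1-x+x^2/2)\le\varphi(x)\le\log(1+x+x^2/2).
\end{align}
Deviation bounds of this kind are now available in many settings. See \citet{DLLO2016} for the mean, and \citet{SZF2020} and \citet{ChenZhou2020} for regression.

Confidence regions with the correct level need more than a deviation bound. They need the distribution of the estimator. \citet{CaiLiXu2026} took up this question for the mean and for the linear model
\begin{align}\label{eq-model}
y_i=\bdx_i'\bdbe^*+\varepsilon_i,\qquad 1\le i\le n,
\end{align}
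in which $\bdx_i\in\R^p$ are given and the errors are independent and centered. Their regression estimator $\hbdbe$ solves
\begin{align}\label{eq-estimator}
\sum_{i=1}^n\bdx_i\,\varphi\big[\alpha(y_i-\bdx_i'\bdbe)\big]=0 .
\end{align}
For i.i.d. errors with three moments and $\alpha=O(n^{-1/2})$, they bound the error of the normal approximation over convex sets by a quantity that is at best of order $p^{5/2}/\sqrt n$. This allows $p=o(n^{1/5})$. For the mean they obtain the rate $n^{-\delta/2}$ under $2+\delta$ moments, which the sample mean also achieves. Two questions remain. Does robustness improve the normal approximation at all? And what is the largest dimension in which some estimator is approximately normal?

Existing theory does not answer them. The classical results on $M$-estimators of growing dimension \citep{Huber1973,Portnoy1985,Mammen1989} use a fixed score function that has mean zero under the errors, and mainly treat contrasts and quadratic forms. Trimming is known to improve Gaussian approximation over rectangles \citep{Resende2024,KP2025}, where the dimension enters only through its logarithm. Over convex sets, the bounds of \citet{Bentkus2005} and \citet{FangKoike2024} for a standardized sum $\sum\xi_i$ of independent vectors were recently freed of a factor $p^{1/4}$ by \citet{Ling2026} and \citet{Zhilova2026}. In particular, Zhilova proves the bound $C(\sum\e\|\xi_i\|^4)^{1/2}$ and shows that it is sharp for general sums. Now clip the errors in \eqref{eq-model} at a level $L$. On a balanced design, the worst case of this bound is of order $(p^2L^{2-\delta}/n)^{1/2}$, and the worst standardized bias is of order $\sqrt nL^{-1-\delta}$. Both vanish only if $p=o(n^{3\delta/(4+4\delta)})$. This exponent turns out to be three quarters of the true one.

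The contributions of this paper are the following.
\begin{enumerate}[(i)]
\item For $0<\delta\le1$, a bounded Catoni function and $\alpha$ of order $\sqrt{p/n}$, the estimator $\hbdbe$ is asymptotically normal on every balanced design when $p=o(n^{\delta/(1+\delta)})$. It is centered at $\bdbe^*$ itself and has the normal-theory covariance. On incoherent designs a flatter $\varphi$ gives the same exponent for $1<\delta\le2$.
\item The exponent $\delta/(1+\delta)$ cannot be improved by any estimator on any design, while least squares cannot exceed $\delta/(2+\delta)$. With three moments, the critical exponent is therefore $1/2$. This compares with $1/5$ in \citet{CaiLiXu2026}, at most $1/3$ for least squares, and $3/8$ from the calculation above.
\item We prove two probabilistic results. The first bounds the distance over convex sets by a total variation distance after a very small Gaussian perturbation. The second is a Berry--Esseen bound for weighted sums that can vanish while $\sum\e\|\xi_i\|^4$ diverges polynomially.
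\end{enumerate}

Section \ref{sec-main} states the results. Section \ref{sec-sums} proves those in (iii), and Section \ref{sec-reg} proves those in (i) and (ii).

\section{Main Results}\label{sec-main}
Let $Z\sim N(0,I_p)$ be independent of everything else, and let $\gamma$ be its law. With $\mathcal A$ the class of Borel convex subsets of $\R^p$, put
\[
\dc(W)=\sup_{A\in\mathcal A}|\p(W\in A)-\gamma(A)|.
\]
We write $\tv$ for the total variation distance, $\|\cdot\|$ for the Euclidean (Hilbert--Schmidt) norm of a vector, matrix or tensor, and $q=2+\delta$.

\subsection{Berry--Esseen bounds for Catoni-type robust regression}
Throughout, $n\ge3$ and $\bdS_n=n^{-1}\sum_i\bdx_i\bdx_i'$ is nonsingular. Let
\[
v_i=(n\bdS_n)^{-1/2}\bdx_i,\qquad H_{ij}=v_i'v_j .
\]
Then $\sum_iv_iv_i'=I_p$, and the leverages $H_{ii}=\|v_i\|^2$ sum to $p$. Fix $\sigma>0$, $\delta>0$ and $M>1$.

\begin{assu}\label{assu-err}
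The errors are independent, with $\e\varepsilon_i=0$, $\e\varepsilon_i^2=\sigma^2$ and $\e|\varepsilon_i|^{2+\delta}\le M\sigma^{2+\delta}$.
\end{assu}

An estimator $\tbdbe$ may be randomized and may use $\sigma,\delta,M$ and the design. Its worst-case Berry--Esseen error is
\[
\mathcal R(\tbdbe)=\sup\dc\big(\sqrt n\,\bdS_n^{1/2}(\tbdbe-\bdbe^*)/\sigma\big),
\]
where the supremum is over $\bdbe^*\in\R^p$ and all errors satisfying Assumption \ref{assu-err}.

\begin{assu}\label{assu-phi}
The function $\varphi$ has a locally absolutely continuous derivative $\dot\varphi$, with $\varphi(0)=0$ and $\dot\varphi(0)=1$. For some $K\ge1$:
\begin{enumerate}[(a)]
\item $|\varphi|\le K$, $0\le\dot\varphi\le K$, and $|\ddot\varphi(x)|\le K|x|$ almost everywhere;
\item $|\varphi(x)-x|\le K|x|^{2+\delta}$ for all $x$.
\end{enumerate}
\end{assu}

For $\delta\le1$, (b) follows from (a) after enlarging $K$. An example is Catoni's narrowest function, the odd function equal to $-\log(1-x+x^2/2)$ on $[0,1]$ and to $\log2$ on $[1,\infty)$. For $\delta>1$, (b) excludes the cubic term that \eqref{eq-catoni} forces, and one can take Huber's function with rounded corners. The roots of \eqref{eq-estimator} are the minimizers of a coercive convex function, and $\hbdbe$ denotes any measurable choice of root.

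\begin{theo}\label{thm-upper}
Let $0<\delta\le2$ and let Assumption \ref{assu-phi} hold. Take any $h\ge\max_iH_{ii}$ and $\alpha=\sqrt h/\sigma$. Then
\begin{align}\label{eq-upper}
\mathcal R(\hbdbe)\le C\Big\{\sqrt n\,h^{(1+\delta)/2}+p^{1/4}\sqrt h\,\log n+\one(\delta>1)\Big(\sum_{i,j}|H_{ij}|^3\Big)^{1/2}\Big\},
\end{align}
where $C$ depends only on $\delta$, $M$ and $K$.
\end{theo}

\begin{remark}
The errors may be skewed or discrete, and there is no condition on the eigenvalues of $\bdS_n$. Since $h$ is free, tuning requires $\sigma$ only up to a constant factor. When $h$ is of order $p/n$, the tuning has the order that \citet{SZF2020} use for deviation bounds.
\end{remark}

\subsection{Lower bounds and the critical dimension}
Put
\[
r_n=\sqrt p\,(p/n)^{\delta/2}.
\]
A \emph{one-way layout} is a design in which each $\bdx_i$ is a standard basis vector, so that the problem is to estimate the means of $p$ groups.

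\begin{theo}\label{thm-lower}
Let $\delta>0$. There are $c>0$ and $n_0$, depending only on $\delta$ and $M$, such that the following hold for $n\ge n_0$.
\begin{enumerate}[(a)]
\item For every design and every estimator, $\mathcal R(\tbdbe)\ge c\min\{1,\ r_n(\log n)^{-1-\delta/2}\}$.
\item For every one-way layout and every estimator, $\mathcal R(\tbdbe)\ge c\min\{1,r_n\}$.
\item For every design, the least squares estimator satisfies
\[
\mathcal R(\hbdbe_{\mathrm{LS}})\ge c\min\{1,\ \sqrt p\,r_n(\log n)^{-1-\delta/2}\}.
\]
\end{enumerate}
\end{theo}

Fix $\Lambda\ge2$. Call a design \emph{balanced} if $\max_iH_{ii}\le\Lambda p/n$. Call it \emph{incoherent} if it is balanced and $\max_{i\ne j}|H_{ij}|\le\Lambda\sqrt{p\log n}/n$. One-way layouts with nearly equal groups are balanced.

\begin{coro}\label{coro}
Let $\hbdbe$ be as in Theorem \ref{thm-upper}, with $h=\Lambda p/n$.
\begin{enumerate}[(a)]
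\item Let $\delta<1$, or let $\delta=1$ and $p\ge\log^4n$. Then $\mathcal R(\hbdbe)\le C\min\{1,r_n\}$ on every balanced design, with $C=C(\delta,M,K,\Lambda)$. This is the minimax rate up to a logarithmic factor on each such design, and up to a constant on balanced one-way layouts.
\item Let $\delta\le1$. There is an estimator with $\mathcal R\to0$ uniformly over balanced designs if and only if
\[
p=o\big(n^{\delta/(1+\delta)}\big),
\]
and in that case $\hbdbe$ is one.
\item On incoherent designs, $\mathcal R(\hbdbe)\to0$ if $1<\delta<2$ and $p=o(n^{\delta/(1+\delta)})$, or if $\delta=2$ and $p=o(n^{2/3}/\log^{4/3}n)$.
\item On any sequence of designs, $\mathcal R$ stays bounded away from zero for every estimator if $p\ge n^{\delta/(1+\delta)}\log^2n$, and for least squares if $p\ge n^{\delta/(2+\delta)}\log n$.
\end{enumerate}
\end{coro}

\begin{remark}
If $\log n\le p\le n/2$ and $\Lambda$ is a large constant, a design with i.i.d. centered nondegenerate Gaussian rows is incoherent with probability tending to one. Indeed, $H$ is then a uniformly random projection of rank $p$. Chi-square concentration gives $u'Hu=p/n+O(\sqrt{p\log n}/n)$ simultaneously for the vectors $u=e_i$ and $u=(e_i\pm e_j)/\sqrt2$.
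\end{remark}

\begin{remark}
The lower bounds use errors whose laws vary with $i$; in Theorem \ref{thm-lower}(b) they are i.i.d. within each group. We do not claim optimality in the submodel where all errors have one law. We also do not prove an upper bound matching Theorem \ref{thm-lower} for $\delta>2$, or for $\delta>1$ on general balanced designs.
\end{remark}

\subsection{Berry--Esseen bounds for weighted sums}
Theorem \ref{thm-upper} is deduced from the next two results.

\begin{theo}\label{thm-smooth}
There is an absolute constant $C$ such that, for every random vector $W$ in $\R^p$ and every $t>0$,
\[
\dc(W)\le C\big\{\tv(W+tZ,Z)+p^{1/4}t\big\}.
\]
\end{theo}

The perturbation $tZ$ has length about $\sqrt p\,t$. Theorem \ref{thm-smooth} charges it only as much as a perturbation of length $t$.

\begin{theo}\label{thm-sum}
Let $0<\delta\le2$ and $K\ge1$. Let $v_i\in\R^p$ satisfy $\sum_{i=1}^nv_iv_i'=I_p$ and $\|v_i\|^2\le h\le1/2$. Let $\eta_i$ be independent, with
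\[
\e\eta_i=0,\qquad\e\eta_i^2=1,\qquad\e|\eta_i|^{2+\delta}\le M,\qquad\|v_i\|\,|\eta_i|\le K .
\]
Put $W=\sum_i\eta_iv_i$ and $T=\sum_i(\e\eta_i^3)\,v_i^{\otimes3}$. There are $C,C_*\ge1$, depending only on $\delta,M,K$, such that with $t=C_*\sqrt h\log(1/h)$,
\begin{align}\label{eq-sum}
\dc(W)+\tv(W+tZ,Z)\le C\big\{\|T\|+\sqrt p\,h^{\delta/2}+p^{1/4}\sqrt h\log(1/h)\big\}.
\end{align}
If $\delta\le1$, the term $\|T\|$ can be omitted.
\end{theo}

\begin{remark}
For random signs and $h=O(p/n)$, \eqref{eq-sum} vanishes when $p=o(n^{2/3}/\log^{4/3}n)$. The fourth-moment bound of \citet{Zhilova2026} requires $p=o(\sqrt n)$. So does the entropy bound of \citet{BubeckGanguly2018} for variables with a spectral gap. The term $\|T\|$ cannot be omitted in general, by \citet[Theorem 1.5]{Zhilova2026}.
\end{remark}

\section{Proofs of main results for weighted sums}\label{sec-sums}
In each proof, the values of $C$ and $c$ may vary, and they depend only on the parameters allowed in the statement. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

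\subsection{Some preliminary lemmas}
We first collect known facts.

\begin{lem}\label{lem-known}
\begin{enumerate}[(a)]
\item \citep{Ball1993} If $A$ is convex and $A^r=\{x:\dist(x,A)\le r\}$, then $\gamma(A^r)\le\gamma(A)+4p^{1/4}r$.
\item (Gaussian Poincar\'e and isoperimetric inequalities; see \citealp{BLM2013}.) If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(Z)\le1$, and $\p(f(Z)>a)=\bar\Phi(z)$ implies $\p(f(Z)>a+1)\le\bar\Phi(z+1)$.
\item \citep[Theorem 1.1]{Tropp2012} Let $Y$ be a sum of independent positive semidefinite $p\times p$ matrices of operator norm at most $R$, with $aI_p\preceq\e Y\preceq bI_p$. Then $(a/2)I_p\preceq Y\preceq2bI_p$ with probability at least $1-2pe^{-a/(8R)}$.
\item (From Pinsker's inequality.) If $\Sigma\succeq I_p/2$, then $\tv(N(m,\Sigma),Z)\le\|m\|+\|\Sigma-I_p\|$.
\end{enumerate}
\end{lem}

If $\sum_iw_iw_i'\preceq\lambda I_p$, the Gram matrix $(w_i'w_j)$ has operator norm at most $\lambda$. Hence, for scalars, vectors or tensors $b_i$,
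\begin{align}\label{eq-bessel}
\Big\|\sum_iw_i\otimes b_i\Big\|^2=\sum_{i,j}(w_i'w_j)\langle b_i,b_j\rangle\le\lambda\sum_i\|b_i\|^2 .
\end{align}

For a bounded measurable $F:\R^p\to\R^d$ and a random vector $U$, let $P_UF(x)=\e F(x+U)$ and $\|F\|_\infty=\sup_x\|F(x)\|$. Gradients are $p\times d$ matrices. Since $\langle A,\nabla P_{bZ}F(x)\rangle=b^{-1}\e\langle A'Z,F(x+bZ)\rangle$ and $\e\|A'Z\|^2=\|A\|^2$, we have
\begin{align}\label{eq-gauss-grad}
\|\nabla P_{bZ}F\|_\infty\le b^{-1}\|F\|_\infty .
\end{align}
The next lemma is a substitute for \eqref{eq-gauss-grad} for sums with random signs. It needs Gaussian noise only on the scale of a single summand.

\begin{lem}\label{lem-step}
Let $\|w_i\|\le b/50$, and suppose that $\Gamma=\sum_iw_iw_i'$ satisfies $(\lambda/64)I_p\preceq\Gamma\preceq2\lambda I_p$. Let $U=\sum_i\chi_iw_i+bZ$, where the $\chi_i$ are independent uniform signs. If $F:\R^p\to\R^d$ is bounded with bounded continuous gradient, then
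\[
\|\nabla P_UF\|_\infty\le8\lambda^{-1/2}\|F\|_\infty+\tfrac12\|\nabla F\|_\infty .
\]
\end{lem}

\begin{proof}
By translation it suffices to bound $\|\e\nabla F(U)\|$. Let $\tau_i$ be independent and uniform on $[-1,1]$, and put $a_i=(\tau_i-\chi_i)w_i$. The fundamental theorem of calculus and a shift of $Z$ give
\[
\e[\chi_iF(U)']=\e[w_i'\nabla F(U+a_i)]=\e[L_i\,w_i'\nabla F(U)],\qquad L_i=\exp\Big(\frac{a_i'Z}{b}-\frac{\|a_i\|^2}{2b^2}\Big).
\]
Here $\e(L_i-1)^2\le e^{4/2500}-1\le1/512$. Multiply by $w_i$ and sum. With $V=\sum_i\chi_iw_i$ and $D=\sum_i(L_i-1)w_iw_i'$, this yields
\[
\Gamma\,\e\nabla F(U)=\e[VF(U)']-\e[D\nabla F(U)].
\]
Let $A$ be a $p\times d$ matrix with $\|A\|=1$, and put $A_1=\Gamma^{-1}A$. Then
\[
\langle A,\e\nabla F(U)\rangle=\e\langle A_1'V,F(U)\rangle-\e\langle DA_1,\nabla F(U)\rangle .
\]
We have $\e\|A_1'V\|^2=\sum_i\|A_1'w_i\|^2=\operatorname{tr}(A'\Gamma^{-1}A)\le64/\lambda$. By \eqref{eq-bessel},
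\[
\e\|DA_1\|^2\le2\lambda\sum_i\e(L_i-1)^2\,\|A_1'w_i\|^2\le1/4 .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm-smooth}}
Put $\vartheta=p^{1/4}t$ and $\Delta=\tv(W+tZ,Z)$. We may assume $\vartheta\le1/10$. Let $\rho=(1+t^2)^{-1/2}\ge0.995$ and $s=\rho t$, so that $\rho^2+s^2=1$. By Lemma \ref{lem-known}(d),
\begin{align}\label{eq-ou}
\tv(\rho W+sZ,Z)=\tv(W+tZ,Z/\rho)\le\Delta+\vartheta .
\end{align}
Steps (i)--(iii) prove that
\begin{align}\label{eq-plus}
D_+:=\sup_{A\in\mathcal A}\{\p(W\in A)-\gamma(A)\}\le C(\Delta+\vartheta).
\end{align}

\medskip\noindent{\it (i) A distance adapted to dilations.}
In \eqref{eq-plus} we may take $A$ closed, nonempty and different from $\R^p$. Let $a(u)=\sup_{x\in A}u'x$, where $u$ ranges over the unit vectors for which this is finite. If $a(u)<-1/s$ for some $u$, replace $A$ by the larger set $\{x:u'x\le-1/s\}$, whose Gaussian measure is at most $s^2\le\vartheta$. So we may assume $a(u)\ge-1/s$ for all $u$. Define
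\[
F(x)=\sup_u\frac{(u'x-a(u))_+}{2s+s^2a(u)} .
\]
The denominators are at least $s$. Thus $F$ is convex and $s^{-1}$-Lipschitz, and $\{F=0\}=A$. Comparing support functions gives $\{F\le r\}=((1+rs^2)A)^{2rs}$. Lemma \ref{lem-known}(a),(d) therefore yield
\begin{align}\label{eq-level}
\gamma(0<F\le r)\le3\sqrt p\,rs^2+8p^{1/4}rs\le C\vartheta r,\qquad r>0.
\end{align}
We also have
\begin{align}\label{eq-dilate}
F(\rho x)\ge\rho F(x)-1\quad(x\in\R^p),\qquad F(\rho^2x)\le1\quad(x\in A).
\end{align}
The first inequality holds because $(1-\rho)a(u)\le2s+s^2a(u)$. The second holds because $\rho^2u'x-a(u)\le-s^2a(u)\le s$ on $A$.

\medskip\noindent{\it (ii) A majorant of $\one_A$.}
Let $\tilde Z$ be an independent copy of $Z$, and set
\begin{align*}
g(y)&=\one(F(y)\ge50)\,\p\big(F(\rho y+s\tilde Z)\ge1.2F(y)\big),\\
G&=\one_A+2\cdot\one(0<F\le103)+2g .
\end{align*}
Then $0\le G\le4$. We claim that $\e G(\rho x+sZ)\ge1$ for every $x\in A$. Put $Y=\rho x+sZ$, $\tilde Y=\rho Y+s\tilde Z$ and $\mu=\e F(Y)$. By Lemma \ref{lem-known}(b), $\operatorname{Var}F(Y)\le1$ and $\operatorname{Var}F(\tilde Y)\le2$.

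Suppose first that $\mu<100$. Then $\p(F(Y)>102)\le1/4$. Since $\bar\Phi(z+1)\le\bar\Phi(z)/2$ for $z\ge0$, Lemma \ref{lem-known}(b) gives
\[
\p(F(Y)>103)\le\p(102<F(Y)\le103).
\]
Hence $1\le\p(Y\in A)+2\p(0<F(Y)\le103)$, as claimed.

Suppose next that $\mu\ge100$. The point $\rho Y$ is a convex combination of $\rho^2x$ and $\rho^2x+s\sqrt{1+\rho^2}\,Z$. The latter has the law of $\tilde Y$ and has weight $\rho/\sqrt{1+\rho^2}\le2^{-1/2}$. By \eqref{eq-dilate},
\[
\rho\mu-1\le\e F(\rho Y)\le2^{-1/2}\e F(\tilde Y)+1,
\]
so $\e F(\tilde Y)\ge1.4\mu-3$. By Chebyshev's inequality, with probability at least $2/3$ we have both $|F(Y)-\mu|\le3$ and $F(\tilde Y)\ge1.4\mu-6\ge1.2(\mu+3)$. Thus $\e g(Y)\ge2/3$, and the claim follows.

The claim, \eqref{eq-ou} and \eqref{eq-level} imply
\begin{align}\label{eq-major}
\p(W\in A)\le\e G(\rho W+sZ)\le\gamma(A)+C(\Delta+\vartheta)+2\e g(Z).
\end{align}

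\medskip\noindent{\it (iii) Upper bound of $\e g(Z)$.}
Put $Z^\circ=\rho Z+s\tilde Z$. The pair $(Z,Z^\circ)$ is exchangeable, so
\[
\e g(Z)\le\p\big(F(Z)\ge60,\ F(Z^\circ)\le F(Z)/1.2\big).
\]
Condition on $Z$, and let $w$ be a subgradient of $F$ at $\rho Z$. Then $s\|w\|\le1$, and \eqref{eq-dilate} gives
\[
F(Z^\circ)\ge\rho F(Z)-1+sw'\tilde Z .
\]
The event above therefore forces $sw'\tilde Z\le-F(Z)/10$, which has conditional probability at most $100/F(Z)^2$. By \eqref{eq-level},
\[
\e g(Z)\le100\int_{60}^\infty2r^{-3}\gamma(0<F\le r)\,dr\le C\vartheta .
\]
Together with \eqref{eq-major}, this proves \eqref{eq-plus}.

\medskip\noindent{\it (iv) The opposite inequality.}
Let $A\in\mathcal A$ be nonempty and let $N\sim N(0,1)$. For $x\notin A$, a separating hyperplane gives $\p(x+tZ\in A)\le\bar\Phi(\dist(x,A)/t)$. Hence, for all $x$,
\[
\p(x+tZ\in A)\le\tfrac12\one_A(x)+\tfrac12\p(x\in A^{t|N|}).
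\]
Integrate against the law of $W$ and use Lemma \ref{lem-known}(a). This gives
\[
\gamma(A)-\Delta\le\tfrac12\p(W\in A)+\tfrac12\{\gamma(A)+4\vartheta+D_+\}.
\]
Thus $\gamma(A)-\p(W\in A)\le2\Delta+4\vartheta+D_+$, and the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm-sum}}
Put
\[
\omega=h^{\delta/2}\ge h,\qquad\ell=\lceil\log(1/h)\rceil,\qquad B=(4M)^{1/\delta},\qquad C_*=150B .
\]
We may assume that $\sqrt p\,\omega$ and $p^{1/4}t$ are smaller than a constant of our choice. In particular, $h$ is as small as we wish and $p\le h^{-2}$.

We split $W$ into two halves and let each half smooth the other. The first lemma shows that one half smooths as well as a Gaussian vector of constant variance, up to derivatives of order $\ell$. Its reduction to random signs is the usual symmetrization, which \citet{Zhilova2026} also uses for convex sets.

\begin{lem}\label{lem-deriv}
Let $J\subset\{1,\dots,n\}$ satisfy $\sum_{i\in J}v_iv_i'\succeq I_p/4$, and put $W_J=\sum_{i\in J}\eta_iv_i$. For every measurable $g:\R^p\to[0,1]$ there is a smooth function $G$ with
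\begin{align}\label{eq-deriv}
\|\nabla^kG\|_\infty\le(Ck)^{k/2},\qquad1\le k\le\ell,
\end{align}
and $\|G-P_{W_J+tZ}\,g\|_\infty\le h$.
\end{lem}

\begin{proof}
Let $\tilde\eta_i$ be independent copies of $\eta_i$, let $\chi_i$ be independent uniform signs, and put $\zeta_i=(\eta_i-\tilde\eta_i)/2$. Then $W_J$ has the law of
\[
W^\circ=\sum_{i\in J}\{(\eta_i+\tilde\eta_i)/2+\chi_i\zeta_i\}v_i .
\]
Since $\e\zeta_i^2=1/2$ and $\e|\zeta_i|^q\le M$, we have $\e\zeta_i^2\one(|\zeta_i|\le B)\in[1/4,1/2]$. Put $w_i=\zeta_i\one(|\zeta_i|\le B)v_i$. By Lemma \ref{lem-known}(c), the event
\[
\mathcal E=\Big\{I_p/32\preceq\sum_{i\in J}w_iw_i'\preceq I_p\Big\}
\]
has probability at least $1-2pe^{-c/h}\ge1-h$. Define $G(x)=\e[g(x+W^\circ+tZ)\one_{\mathcal E}]$, so that the last assertion holds.

Condition on all $\eta_i,\tilde\eta_i$ and on those $\chi_i$ for which $|\zeta_i|>B$. It then suffices to prove \eqref{eq-deriv} for $P_Vg$, where $V=\sum_{i\in J}\chi_iw_i+tZ$ and the $w_i$ are fixed vectors as in $\mathcal E$ with $\|w_i\|\le B\sqrt h$.

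Fix $k\le\ell$ and put $\lambda_j=1/(2kj^2)$. Independently assign each $i\in J$ to at most one of the cells $J_{rj}$, $1\le r\le k$, $1\le j\le\ell$, choosing $J_{rj}$ with probability $\lambda_j$. By Lemma \ref{lem-known}(c), the inequalities
\[
(\lambda_j/64)I_p\preceq\sum_{i\in J_{rj}}w_iw_i'\preceq2\lambda_jI_p
\]
hold for all cells with probability at least $1-2p\ell^2e^{-c/(h\ell^3)}>0$. Fix such an assignment. With $b=50B\sqrt h$ and independent standard Gaussian vectors $Z_{rj}$, put
\[
U_{rj}=\sum_{i\in J_{rj}}\chi_iw_i+bZ_{rj},\qquad V_r=U_{r1}+\dots+U_{r\ell}+bZ_{r,\ell+1}.
\]
Apply Lemma \ref{lem-step} to $U_{r1},\dots,U_{r\ell}$ in turn, and then apply \eqref{eq-gauss-grad}. For every bounded measurable $F$ with values in any $\R^d$, this gives
\[
\|\nabla P_{V_r}F\|_\infty\le\Big(\sum_{j=1}^\ell2^{1-j}\cdot8j\sqrt{2k}+\frac{2^{-\ell}}{b}\Big)\|F\|_\infty\le C\sqrt k\,\|F\|_\infty ,
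\]
because $2^{-\ell}\le\sqrt h\le b$. Differentiation commutes with convolution, so
\[
\|\nabla^kP_{V_1+\dots+V_k}g\|_\infty=\|(\nabla P_{V_1})\cdots(\nabla P_{V_k})g\|_\infty\le(C\sqrt k)^k .
\]
Finally, $k(\ell+1)b^2\le t^2$. Hence $V$ has the law of $V_1+\dots+V_k$ plus an independent vector, and a further convolution preserves the bound.
\end{proof}

The second lemma compares $W_J$ with a Gaussian vector on such test functions. Expansions of high order with Hilbert--Schmidt norms were used in Stein's method by \citet{Bonis2020}.

\begin{lem}\label{lem-compare}
Let $J\subset\{1,\dots,n\}$. Let $Z_J$ be centered Gaussian with the covariance of $W_J$, and put $T_J=\sum_{i\in J}(\e\eta_i^3)v_i^{\otimes3}$. If $G$ is smooth and satisfies \eqref{eq-deriv}, then
\[
|\e G(W_J)-\e G(Z_J)|\le C(\|T_J\|+\sqrt p\,\omega).
\]
\end{lem}

\begin{proof}
Let $f_u(x)=\e G(\sqrt u\,x+\sqrt{1-u}\,Z_J)$, and let $\partial_i$ denote the derivative along $v_i$. Then $\|\nabla^kf_u\|_\infty\le(Cku)^{k/2}$ for $k\le\ell$. Gaussian integration by parts gives
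\begin{align}\label{eq-interp}
\e G(W_J)-\e G(Z_J)=\int_0^1\sum_{i\in J}\e\big[\eta_i\partial_if_u(W_J)-\partial_i^2f_u(W_J)\big]\frac{du}{2u}.
\end{align}
Let $\eta_i^*$, independent of each other and of all else, have the zero-bias laws of the $\eta_i$ \citep{GoldsteinReinert1997}. That is, $\e\eta_if(\eta_i)=\e\dot f(\eta_i^*)$ for smooth $f$. In particular $\e\eta_i^*=\e\eta_i^3/2$, $\e(\eta_i^*)^2=\e\eta_i^4/3$ and $\|v_i\||\eta_i^*|\le K$. (Indices with $v_i=0$ are dropped.)

Put $D_i=\eta_i^*-\eta_i$. Then $\|D_iv_i\|\le2K$ and
\[
\e\|D_iv_i\|^2=\|v_i\|^2(1+\e\eta_i^4/3)\le h+K^{2-\delta}M\|v_i\|^\delta\le C\omega .
\]
Therefore
\begin{align}\label{eq-mom}
\e\|D_iv_i\|^j\le C(2K)^j\omega,\qquad j\ge2 .
\end{align}
We have $\e\eta_i\partial_if_u(W_J)=\e\partial_i^2f_u(W_J+D_iv_i)$. By Taylor's formula at $W_J$, the sum in \eqref{eq-interp} is at most
\begin{align}\label{eq-taylor}
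\sum_{k=3}^{\ell-1}\frac{(Cku)^{k/2}}{(k-2)!}\,\e\|A_k\|+\frac{(C\ell u)^{\ell/2}}{(\ell-2)!}\,p\,(2K)^{\ell-2}
\end{align}
in absolute value, where $A_k=\sum_{i\in J}D_i^{k-2}v_i^{\otimes k}$.

By independence, \eqref{eq-mom} and $\sum_i\|v_i\|^4\le ph\le p\omega$, for $k\ge3$,
\[
\e\|A_k-\e A_k\|^2\le\sum_i\|v_i\|^4\,\e\|D_iv_i\|^{2k-4}\le C(2K)^{2k}p\,\omega^2 .
\]
Moreover $\e A_3=T_J/2$. For $k\ge4$, \eqref{eq-bessel} and \eqref{eq-mom} give
\[
\|\e A_k\|^2\le\sum_i\|v_i\|^2\big(\e\|D_iv_i\|^{k-2}\big)^2\le C(2K)^{2k}p\,\omega^2 .
\]
The series $\sum_k(2K)^k(Ck)^{k/2}/(k-2)!$ converges. For small $h$, the last term in \eqref{eq-taylor} is at most $up(C/\ell)^{\ell/2}\le upe^{-3\ell}\le uh$. Hence \eqref{eq-taylor} is at most $Cu(\|T_J\|+\sqrt p\,\omega)$, and \eqref{eq-interp} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sum}]
Assign each index independently to $J_1$ or $J_2$ with probability $1/2$. Since $(\e\eta_i^3)^2\le\e\eta_i^4$,
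\[
\e\|T_{J_1}-T/2\|^2\le\sum_i\|v_i\|^6\,\e\eta_i^4\le Cph\omega\le Cp\,\omega^2 .
\]
By Markov's inequality and Lemma \ref{lem-known}(c), there is a partition such that, for $r=1,2$,
\[
\sum_{i\in J_r}v_iv_i'\succeq I_p/4,\qquad\|T_{J_r}\|\le\|T\|+C\sqrt p\,\omega .
\]
Let $g:\R^p\to[0,1]$ be measurable, and take $Z_{J_1},Z_{J_2}$ independent of each other and of all else. Lemma \ref{lem-deriv} for $J_2$ and Lemma \ref{lem-compare} for $J_1$ give
\[
|\e g(W_{J_1}+W_{J_2}+tZ)-\e g(Z_{J_1}+W_{J_2}+tZ)|\le2h+C(\|T\|+\sqrt p\,\omega).
\]
The covariance of $Z_{J_1}$ is at least $I_p/4$. Applying \eqref{eq-gauss-grad} $k$ times with $b=(4k)^{-1/2}$ shows that $P_{Z_{J_1}+tZ}\,g$ satisfies \eqref{eq-deriv}. So Lemma \ref{lem-compare} lets us replace $W_{J_2}$ by $Z_{J_2}$ at the same cost. The resulting vector is $N(0,(1+t^2)I_p)$, whose total variation distance from $Z$ is at most $\sqrt p\,t^2\le p^{1/4}t$. This bounds $\tv(W+tZ,Z)$, and Theorem \ref{thm-smooth} then bounds $\dc(W)$.

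If $\delta\le1$, then $\|v_i\|\,\e|\eta_i|^3\le K^{1-\delta}M\omega$, and \eqref{eq-bessel} gives $\|T\|^2\le\sum_i\|v_i\|^4(\e\eta_i^3)^2\le Cp\,\omega^2$.
\end{proof}

\section{Proofs of main results for robust regression}\label{sec-reg}
By scaling we take $\sigma=1$.

\subsection{Proof of Theorem \ref{thm-upper}}
Put $\omega=h^{\delta/2}$, $b_n=\sqrt n\,h^{(1+\delta)/2}$ and $\vartheta=p^{1/4}\sqrt h\log n$. Since $p\le nh$, we have $\sqrt p\,\omega\le b_n$ and $1/n\le h$. We may assume that $b_n$ and $\vartheta$ are smaller than a constant of our choice. Then $h$ is small and $p\le h^{-2}$.

Let $\psi(x)=\varphi(\sqrt h\,x)/\sqrt h$. The vector $\hat\theta=\sqrt n\,\bdS_n^{1/2}(\hbdbe-\bdbe^*)$ is a root of
\[
\Psi(\theta)=\sum_{i=1}^nv_i\,\psi(\varepsilon_i-v_i'\theta).
\]

\medskip\noindent{\it (i) Moments.}
Assumption \ref{assu-phi} gives
\begin{gather*}
|\psi(x)|\le K\min\{|x|,h^{-1/2}\},\qquad|\dot\psi(x)-1|\le K\min\{1,hx^2\},\qquad|\ddot\psi(x)|\le Kh|x|,\\
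|\psi(x)-x|\le K\min\{\omega|x|^{1+\delta},\ h^{(1+\delta)/2}|x|^{2+\delta}\}.
\end{gather*}
Put $\eta_i=\psi(\varepsilon_i)-\e\psi(\varepsilon_i)$ and $d_i=\dot\psi(\varepsilon_i)-\e\dot\psi(\varepsilon_i)$. Then $|\eta_i|\le2K/\sqrt h$ and $|\e\psi(\varepsilon_i)|\le Ch^{(1+\delta)/2}$. Using $\min\{1,y\}^2\le y^{q/2}$, we also get
\begin{align}\label{eq-moments}
|\e\eta_i^2-1|\le C\omega,\quad|\e\dot\psi(\varepsilon_i)-1|\le C\omega,\quad\e d_i^2\le Ch\omega,\quad\e d_i^2\eta_i^2\le C\omega .
\end{align}
Define
\[
m=\sum_iv_i\,\e\psi(\varepsilon_i),\qquad\Sigma=\sum_iv_iv_i'\,\e\eta_i^2,\qquad Q=\sum_iv_iv_i'\,\e\dot\psi(\varepsilon_i).
\]
By \eqref{eq-bessel} and \eqref{eq-moments},
\begin{align}\label{eq-close}
\|m\|\le Cb_n\le1,\qquad\|\Sigma-I_p\|_{\mathrm{op}}+\|Q-I_p\|_{\mathrm{op}}\le C\omega\le1/4 .
\end{align}

\medskip\noindent{\it (ii) An approximate root.}
Let $\theta_0=Q^{-1}\Psi(0)$, $G_{ij}=v_i'Q^{-1}v_j$ and
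\[
a_i=v_i'\theta_0=\sum_jG_{ij}\eta_j+v_i'Q^{-1}m .
\]
Here $\sum_jG_{ij}^2\le4\|v_i\|^2$ and $|G_{ij}\eta_j|\le4K\|v_i\|$. By Bernstein's inequality, the event
\[
\mathcal E_1=\{|a_i|\le C\|v_i\|\log n\text{ for all }i\}
\]
has probability at least $1-1/n$. On it, $\max_i|a_i|\le C\vartheta\le1$.

Write $\Psi(\theta_0)=R_2-R_1$, where
\[
R_1=\sum_iv_id_ia_i,\qquad R_2=\sum_iv_i\{\psi(\varepsilon_i-a_i)-\psi(\varepsilon_i)+a_i\dot\psi(\varepsilon_i)\}.
\]
The expression in braces is at most $Kha_i^2(|\varepsilon_i|+|a_i|)$ in absolute value. By \eqref{eq-bessel},
\[
\e\|R_2\|^2\one_{\mathcal E_1}\le Ch^2(\log n)^4\sum_i\|v_i\|^4\le Ch\vartheta^4 .
\]
Next,
\[
R_1=\sum_{i\ne j}v_iG_{ij}d_i\eta_j+\sum_iv_i(v_i'Q^{-1}m)d_i+\sum_iv_iG_{ii}d_i\eta_i .
\]
In the first sum, terms belonging to different unordered pairs are orthogonal. In the second, all terms are orthogonal. By \eqref{eq-moments}, each of these two sums has second moment at most $Ch\omega\sum_i\|v_i\|^4\le Cph^2\omega$. For the third sum, \eqref{eq-bessel} bounds the squared norm of the mean and independence bounds the variance. Its second moment is thus at most
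\[
\sum_iG_{ii}^2(\e d_i\eta_i)^2+\sum_i\|v_i\|^2G_{ii}^2\,\e d_i^2\eta_i^2\le Cph^2\omega .
\]
Since $\sqrt p\,\omega\le1$, we have $ph^2\omega\le h\vartheta^2$. Altogether,
\begin{align}\label{eq-resid}
\e\|\Psi(\theta_0)\|^2\one_{\mathcal E_1}\le Ch\vartheta^2 .
\end{align}

\medskip\noindent{\it (iii) Distance to the root.}
By Lemma \ref{lem-known}(c), the event
\[
\mathcal E_2=\Big\{\sum_iv_iv_i'\one(|\varepsilon_i|\le2)\succeq\tfrac38I_p\Big\}
\]
has probability at least $1-h$. Work on $\mathcal E_1\cap\mathcal E_2$. If $\|\theta-\theta_0\|\le1$ and $|\varepsilon_i|\le2$, then $\dot\psi(\varepsilon_i-v_i'\theta)\ge1-16Kh\ge2/3$. Hence $-\nabla\Psi\succeq I_p/4$ on this ball, while $-\nabla\Psi\succeq0$ everywhere. For every unit vector $u$ and every $r\ge0$, it follows that
\[
u'\Psi(\theta_0+ru)\le\|\Psi(\theta_0)\|-\min\{r,1\}/4 .
\]
Consequently,
\begin{align}\label{eq-root}
\|\hat\theta-\theta_0\|\le4\|\Psi(\theta_0)\|\quad\text{on }\ \mathcal E_3=\mathcal E_1\cap\mathcal E_2\cap\{\|\Psi(\theta_0)\|<1/4\}.
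\end{align}
By \eqref{eq-resid}, $\p(\mathcal E_3^c)\le Ch$.

\medskip\noindent{\it (iv) Normal approximation.}
Put
\[
X=\Sigma^{-1/2}(Q\hat\theta-m),\qquad W=\Sigma^{-1/2}(Q\theta_0-m)=\Sigma^{-1/2}\sum_i\eta_iv_i .
\]
Theorem \ref{thm-sum} applies to $W$, with the vectors $(\e\eta_i^2)^{1/2}\Sigma^{-1/2}v_i$, the standardized $\eta_i$, the value $2h$ in place of $h$, and larger constants $M,K$. Its smoothing parameter satisfies $\sqrt h\le t\le C\sqrt h\log n$. If $\delta>1$, then $|\e\eta_i^3|\le C$, and its tensor $T$ satisfies
\[
\|T\|^2\le C\Big\|\sum_i(\e\eta_i^3)v_i^{\otimes3}\Big\|^2\le C\sum_{i,j}|H_{ij}|^3 .
\]
Thus $\tv(W+tZ,Z)$ is bounded by the right side of \eqref{eq-upper}. Conditioning on the errors and using Lemma \ref{lem-known}(d), \eqref{eq-resid} and \eqref{eq-root}, we get
\[
\tv(X+tZ,W+tZ)\le\e\min\{1,\|X-W\|/t\}\le Ch+C\sqrt h\,\vartheta/t\le C\vartheta .
\]
By Theorem \ref{thm-smooth}, $\dc(X)$ is also bounded by the right side of \eqref{eq-upper}.

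Finally, $\hat\theta=Q^{-1}(m+\Sigma^{1/2}X)$, and invertible affine maps preserve $\mathcal A$. Lemma \ref{lem-known}(d) and \eqref{eq-close} give
\[
\dc(\hat\theta)\le\dc(X)+\|Q^{-1}m\|+\|Q^{-1}\Sigma Q^{-1}-I_p\|\le\dc(X)+Cb_n .
\]
This proves \eqref{eq-upper}. \qed

\subsection{Proof of Theorem \ref{thm-lower}}
We move the mean by changing the probabilities of rare values, as in the lower bounds of \citet{DLLO2016}. Here the variance must also stay fixed. Let $\varrho=\min\{1/4,(M^{1/q}-1)/2\}$.

\begin{lem}\label{lem-family}
For each $R\ge2$ there are laws $\nu_{R,m}$, $|m|\le\varrho R^{1-q}$, on a common five-point set, with mean $m$, variance $1$, absolute central $q$th moment at most $M$, and
\begin{align}\label{eq-score}
\sum_y\Big|\frac{\partial}{\partial m}\nu_{R,m}(y)\Big|\le\frac2R .
\end{align}
The law $\nu_{R,0}$ is symmetric and gives mass $\varrho R^{-q}$ to $\{-R,R\}$.
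\end{lem}

\begin{proof}
Let $\tau=\varrho R^{-q}$ and $a^2=(1-\tau R^2)/(1-2\tau)\in(0,1]$. Set
\[
\nu_{R,m}(\pm R)=\frac12\Big(\tau\pm\frac mR+\frac{m^2}{R^2}\Big),\qquad\nu_{R,m}(\pm a)=\frac12-\tau,\qquad\nu_{R,m}(0)=\tau-\frac{m^2}{R^2}.
\]
Since $|m|/R\le\tau$, this is a probability law. Its mean is $m$ and its second moment is $1+m^2$. Its centered $L^q$ norm is at most $(1+2\varrho)^{1/q}+\varrho\le1+2\varrho\le M^{1/q}$. The left side of \eqref{eq-score} equals $1/R+2|m|/R^2\le2/R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Use the parameter $\theta=(n\bdS_n)^{1/2}\bdbe^*$, so that $\e y_i=v_i'\theta$. Let $\tilde\theta=(n\bdS_n)^{1/2}\tbdbe$ and $\Delta=\mathcal R(\tbdbe)$. Observations with $v_i=0$ are taken to be uniform signs and are ignored below. For the others put $u_i=v_i/\|v_i\|$.

Let $\lambda\ge1$ and $\kappa\in(0,1/2]$ be chosen later. Define
\[
s_0=\varrho\,\kappa^{q-1}\lambda^{-q}(p/n)^{\delta/2},\qquad s=\min\{s_0,p^{-1/2}\},
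\]
and define $R_i$ by $\varrho R_i^{1-q}=s_0\lambda\|v_i\|$. Then $R_i\ge1/\kappa\ge2$. Since $q/(q-1)<2$, Jensen's inequality gives
\begin{align}\label{eq-budget}
\sum_i\frac{\|v_i\|}{R_i}=\frac\kappa\lambda\Big(\frac pn\Big)^{\frac{q-2}{2(q-1)}}\sum_i\|v_i\|^{\frac q{q-1}}\le\frac{\kappa p}{\lambda}.
\end{align}
Under $\p_\theta$, let the $y_i$ be independent with laws $\nu_{R_i,m_i}$, where $m_i$ is $v_i'\theta$ clipped to $[-s_0\lambda\|v_i\|,s_0\lambda\|v_i\|]$. If $\max_i|u_i'\theta|\le s_0\lambda$, there is no clipping. In that case \eqref{eq-model} and Assumption \ref{assu-err} hold, and so
\begin{align}\label{eq-valid}
|\p_\theta(\tilde\theta\in A)-\p(\theta+Z\in A)|\le\Delta\qquad\text{for all }A\in\mathcal A .
\end{align}

\medskip\noindent{\it Proof of (a).}
We use integration by parts over a prior, as in the van Trees inequality \citep{GillLevit1995}. Take $\lambda=\sqrt{2(q+1)\log n}$, so that
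\begin{align}\label{eq-max}
\p(\max_i|u_i'Z|>\lambda)\le2n^{-q}.
\end{align}
Draw $U\sim N(0,I_p)$, put $\theta=sU$, and draw the data from $\p_\theta$. Then \eqref{eq-valid} applies except with probability at most $2n^{-q}$. Let $w=\tilde\theta/\|\tilde\theta\|$, or a fixed unit vector if $\tilde\theta=0$. Applying \eqref{eq-valid} to the half-space $\{x:U'x>0\}$ gives
\begin{align}\label{eq-signal}
\e\sgn(U'w)\ge\e\{2\Phi(s\|U\|)-1\}-2\Delta-4n^{-q}\ge c_1s\sqrt p-2\Delta-4n^{-q}.
\end{align}
Here $c_1>0$ is absolute, because $s\sqrt p\le1$.

Let $\mathcal G=\{\max_i|u_i'w|\le4\lambda/\sqrt p\}$. We claim that
\begin{align}\label{eq-good}
\p(\mathcal G^c)\le2\Delta+5n^{-q}.
\end{align}
This is trivial if $\sqrt p\le4\lambda$. Otherwise, note that $\mathcal G$ occurs when
\[
\max_i|u_i'U|\le\lambda,\qquad\max_i|u_i'(\tilde\theta-\theta)|\le\lambda,\qquad\|\tilde\theta\|>\sqrt p/2 .
\]
For fixed $\theta$, Anderson's inequality and a Chernoff bound give $\p(\|\theta+Z\|\le\sqrt p/2)\le e^{-p/4}\le n^{-q}$. So \eqref{eq-good} follows from \eqref{eq-max} and from \eqref{eq-valid}, applied to a polyhedron and to a ball.

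Now fix the data $y$ and the estimator's auxiliary randomness. This fixes $w$ and $\one_{\mathcal G}$. The likelihood $L_y(u)=\p_{su}(y)$ is Lipschitz in $u$. The function $f(z)=\bar\Phi(|z|)/\phi(z)$ satisfies $0\le f\le\sqrt{\pi/2}$, and $f\phi$ has derivative $-\sgn(z)\phi(z)$. Integration by parts in the direction $w$ gives
\[
\e[\sgn(U'w)L_y(U)]=\e[f(U'w)\,\partial_wL_y(U)].
\]
On $\mathcal G$, for almost every $u$,
\[
|\partial_wL_y(u)|\le\frac{4\lambda s}{\sqrt p}\sum_i\|v_i\|\,\Big|\frac{\partial\nu_{R_i,m_i}}{\partial m}(y_i)\Big|\prod_{j\ne i}\nu_{R_j,m_j}(y_j).
\]
The right side does not involve $w$. Summing over $y$ and using \eqref{eq-score} and \eqref{eq-budget}, we obtain
\[
\e[\sgn(U'w)\one_{\mathcal G}]\le11\kappa s\sqrt p .
\]
With \eqref{eq-signal} and \eqref{eq-good}, this gives $(c_1-11\kappa)s\sqrt p\le4\Delta+9n^{-q}$. Choose $\kappa=\min\{1/2,c_1/22\}$. Then $s\sqrt p\ge c\min\{1,r_n(\log n)^{-q/2}\}$. Since $r_n\ge n^{-\delta/2}$, the term $9n^{-q}$ is negligible for $n\ge n_0$, and (a) follows.

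\medskip\noindent{\it Proof of (b).}
Now each $u_i$ is a standard basis vector. Take $\lambda=1$ and $\theta=s\chi$, with $\chi$ uniform on $\{-1,1\}^p$. Then \eqref{eq-valid} always applies. For $z\in\{-1,1\}^p$ and $x\in\R^p$, put
\[
N(z,x)=p^{-1/2}\sum_{j=1}^p(z_j\tanh x_j+1-x_j^2),\qquad\Gamma(z,x)=\arctan N(z,x).
\]
The function $N(z,\cdot)$ is concave. Hence $\Gamma(z,\cdot)$ has convex superlevel sets, and its range lies in an interval of length $\pi$. Let $\tilde\chi$ be an independent copy of $\chi$, and define
\[
I(X)=\e[\Gamma(\chi,X)-\Gamma(\tilde\chi,X)].
\]
Conditioning on $(\chi,\tilde\chi)$ and using \eqref{eq-valid} gives
\begin{align}\label{eq-two}
|I(\tilde\theta)-I(s\chi+Z)|\le2\pi\Delta .
\end{align}

When $X=\tilde\theta$, let the observation be the data together with the auxiliary randomness. When $X=s\chi+Z$, let it be $X$. In both cases the $\chi_j$ are conditionally independent given the observation. Denote their conditional means by $b_j$. Let $\chi^{(j)}=(\chi_1,\dots,\chi_j,\tilde\chi_{j+1},\dots,\tilde\chi_p)$. Replacing one coordinate at a time and using the mean value theorem, we get
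\begin{align}\label{eq-hybrid}
I(X)=p^{-1/2}\sum_{j=1}^p\e\,\frac{b_j\tanh X_j}{1+\xi_j^2},\qquad|\xi_j|\le|N(\chi^{(j)},X)|+2 .
\end{align}

For $X=\tilde\theta$, the quantity $\e|b_j|$ is the total variation distance between the two possible laws of group $j$. By \eqref{eq-score} and \eqref{eq-budget},
\[
\sum_j\e|b_j|\le2s\sum_i\|v_i\|/R_i\le2\kappa sp .
\]
Thus $I(\tilde\theta)\le2\kappa s\sqrt p$.

For $X=s\chi+Z$ we have $b_j=\tanh(sX_j)$, so every integrand in \eqref{eq-hybrid} is nonnegative. The $p$ terms in the sum defining $N(\chi^{(j)},X)$ are independent, with bounded variances and with means at most $2s\le2p^{-1/2}$ in absolute value. Hence $\e N(\chi^{(j)},X)^2\le C$. Also $\p(|X_j|\ge1)\ge0.3$. So, with probability at least $0.2$, both $|X_j|\ge1$ and $|\xi_j|\le C$. This gives $I(s\chi+Z)\ge c_2s\sqrt p$, with $c_2>0$ absolute.

By \eqref{eq-two}, $(c_2-2\kappa)s\sqrt p\le2\pi\Delta$. The choice $\kappa=\min\{1/2,c_2/4\}$ proves (b).

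\medskip\noindent{\it Proof of (c).}
Take $\lambda$ as in (a). This time let $R_i=2\lambda/\|v_i\|$ and $\varepsilon_i\sim\nu_{R_i,0}$. The standardized error of least squares is $W=\sum_i\varepsilon_iv_i$. By Jensen's inequality,
\[
\mu:=\sum_i\p(|\varepsilon_i|=R_i)=\varrho(2\lambda)^{-q}\sum_i\|v_i\|^q\ge\varrho(2\lambda)^{-q}\sqrt p\,r_n .
\]
Condition on all $|\varepsilon_j|$. If $|\varepsilon_i|=R_i$, then, whatever the other signs are, at least one of the two signs of $\varepsilon_i$ gives $|u_i'W|\ge2\lambda$. Therefore
\[
\p(\max_i|u_i'W|>\lambda)\ge(1-e^{-\mu})/2 .
\]
The set $\{x:\max_i|u_i'x|\le\lambda\}$ is convex, so \eqref{eq-max} gives $\dc(W)\ge(1-e^{-\mu})/2-2n^{-q}$. This proves (c) for $n\ge n_0$.
\end{proof}

\subsection{Proof of Corollary \ref{coro}}
With $h=\Lambda p/n$, the first two terms of \eqref{eq-upper} are of orders $r_n$ and $p^{3/4}n^{-1/2}\log n$. The ratio of the second to the first is $p^{-1/4}(p/n)^{(1-\delta)/2}\log n$. In (a) we may assume $r_n\le1$. Then $p\le\sqrt n$ and the ratio is bounded, which gives the upper bound. Optimality follows from Theorem \ref{thm-lower}(a),(b).

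The condition $p=o(n^{\delta/(1+\delta)})$ is equivalent to $r_n\to0$. For $\delta<2$ it also implies $p^{3/4}n^{-1/2}\log n\to0$. Together with Theorem \ref{thm-lower}(b), this proves (b).

On an incoherent design, the identity $\sum_{i,j}H_{ij}^2=p$ gives
\[
\sum_{i,j}|H_{ij}|^3\le ph^2+\Lambda p^{3/2}\sqrt{\log n}/n .
\]
The third term of \eqref{eq-upper} is then dominated by the first two, and (c) follows. Part (d) follows from Theorem \ref{thm-lower}(a),(c). \qed

\end{document}
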